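# The Complexity of Constrained Latent Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unconstrained analyst who fits a mixture model to $N$ possible outcomes needs at most $N$ latent types. We show that the decomposition constraints of Samuelson and Steiner (2025) can force her to use many more. Across all samples and convex separable constraints, the largest number of types she can need is exactly the size of the largest empty set of primitive models. For a finite family of models, this is its Helly number. We also determine the worst-case loss of fit from allowing only $k$ types, for fixed $N\ge3$ and outcome probabilities above a small fixed bound. The loss is of order $k^{-2/(N-2)}$ across convex constraints, and classification by a proxy attains this order. Under statistical parity it is of order $k^{-(N-1)/(N-2)}$ up to logarithmic factors, where the worst case allows any number of protected groups.

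## 1 Introduction

Analysts who sort observations into latent types are often restricted in how they may do so. A firm may have to keep its customer segments independent of a protected characteristic. A manager may be able to classify employees only by a correlate of the traits she cares about. One expects such restrictions to make classifications coarser. Can they make them finer instead, and by how much?

Samuelson and Steiner (2025), henceforth SS, provide a framework for this question. Their analyst splits a sample into subsamples and fits each with a primitive model. Without constraints, she needs no more types than there are outcomes. For constrained analysts, SS give two bounds. One is the dimension of the constraint plus one, which in their applications grows with the number of values of the protected characteristic or correlate. The other, valid for convex constraints, is the number of primitive models, which may be infinite. Neither bound tells us whether the extra types are ever needed.

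We answer the question for convex separable constraints. This class contains both leading applications in SS, statistical parity and classification by a proxy. Let $N$ be the number of outcomes.

1. *Exact complexity:* Call a set of primitive models empty if no mixture of two or more of them is itself primitive. The largest number of types that a convex constraint can force equals the largest size of an empty set. This is at most two for binary outcomes and is $2^{N-1}$ for a fine probability grid. It is unbounded for the binomial model with two trials, where parity alone can force any number of types.

2. *Approximate complexity:* Fix $N\ge3$ and a small positive lower bound on outcome probabilities. In the worst case, the number of types needed to come within $\varepsilon$ of the constrained-optimal fit is of order $\varepsilon^{-(N-2)/2}$. Classification by a proxy attains this order.

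3. *Statistical parity:* Under the same assumptions, the worst case for parity is of order $\varepsilon^{-(N-2)/(N-1)}$, up to logarithmic factors. This exponent is below one for every $N$.

The two constraints thus behave very differently. SS use classification by a coarse proxy to reduce dimensionality. With a rich proxy, the same constraint produces a curse of dimensionality. Parity can also force arbitrarily many types, but for fixed $N$ the analyst comes within $\varepsilon$ of the optimum with $o(1/\varepsilon)$ of them, however rich the protected characteristic is.

## 2 Constrained Latent Representations

### 2.1 Sample Decomposition

Each observation consists of an outcome $x\in X$, with $|X|=N$, and a group $g\in G$. The group is the spoiler variable of SS: it enters the constraint, but the analyst does not model it. Both sets are finite. The *sample* is a distribution $q_0(g,x)$, possibly with empty cells, whose group shares $\mu(g)$ are positive.

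The analyst has a compact set $\mathcal P\subseteq\Delta(X)$ of *primitive models*. The misspecification cost of $m\in\Delta(X)$ is
$$c(m)=\min_{p\in\mathcal P}\mathrm{KL}(m\|p).$$

A *decomposition* is a finite list of weights $w_z>0$ and subsamples $r_z\in\Delta(G\times X)$ with $\sum_z w_zr_z=q_0$. The labels $z$ are the *types*. We write $m_z$ for the outcome marginal of $r_z$.

A *convex constraint* requires every subsample to lie in a compact convex set $\mathcal R$ that contains $q_0$. In the terminology of SS, this is a separable constraint with a convex marginal constraint set. The analyst solves
$$V=\min\ \sum_z w_z\,\mathrm{KL}(m_z\|p_z)\qquad\text{s.t.}\quad \sum_z w_zr_z=q_0,\quad r_z\in\mathcal R,\quad p_z\in\mathcal P. \tag{1}$$

We assume that $V$ is finite. The minimum is attained, since Carathéodory's theorem bounds the number of types and the objective is lower semicontinuous. A solution $(w_z,r_z,p_z)_z$ is an *optimal representation*. Its *estimated prior* puts weight $w_z$ on $p_z$. By Proposition 3 of SS, this is the constrained maximum likelihood estimate.

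Let $V_k$ be the value of (1) when at most $k$ types are allowed. The analyst *needs* $k$ types if $k$ is the least integer with $V_k=V$.

### 2.2 Two Constraints

**Example 1.1** (Statistical Parity). A monopolist must keep her classification independent of the protected group. Her constraint is
$$\mathcal R=\{r: r(g)=\mu(g)\text{ for all }g\}.$$
Corollary 7 of SS bounds the number of types she needs by $|G|(N-1)+1$. ▲

**Example 2.1** (Proxy Classification). A manager assigns types, possibly at random, on the basis of $g$ alone. Her constraint is
$$\mathcal R=\{r: r(g,x)=r(g)\,q_0(x\mid g)\text{ for all }g,x\}.$$
The same corollary gives the bound $|G|$. ▲

We seek bounds that hold for every $G$.

## 3 Exact Complexity

### 3.1 Empty Sets of Models

**Definition 1.** *A finite set $S\subseteq\mathcal P$ is* empty in $\mathcal P$ *if no mixture of members of $S$ that puts positive weight on at least two of them belongs to $\mathcal P$. Let $h(\mathcal P)$ be the supremum of the sizes of such sets.*

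Equivalently, $S$ is the vertex set of a polytope that contains no other primitive model. When $\mathcal P$ is finite, $h(\mathcal P)$ equals the Helly number of $\mathcal P$ (Hoffman, 1979). This is the least $h$ such that finitely many convex sets share a point of $\mathcal P$ whenever any $h$ or fewer of them do.

**Proposition 1** (Exact Bound). *Fix $\mathcal P$.*

*(i) For every sample and convex constraint, there is an optimal representation whose models $p_z$ are distinct and form a set that is empty in $\mathcal P$.*

*(ii) Let $\nu$ be a distribution whose support is empty in $\mathcal P$. There is a sample for which, under the proxy constraint, every optimal representation has estimated prior $\nu$.*

*Hence the supremum of the number of types needed, over all samples and convex constraints, is $h(\mathcal P)$.*

An unconstrained analyst removes a redundant type by sorting its observations among the remaining types. A constraint may forbid that sorting. A convex constraint always permits pooling, however, and pooling cannot worsen the fit if the pooled model is again primitive. The analyst can therefore pool until her types form an empty set. Part (ii) shows that she may be unable to go further. Proofs are in the Appendix.

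**Corollary 1.** *Consider convex constraints.*

*(i) If $N=2$, the analyst needs at most two types.*

*(ii) If $\mathcal P$ consists of all distributions whose probabilities are multiples of $1/n$, with $n\ge N-1$, she needs at most $2^{N-1}$ types, and this bound is attained.*

*(iii) If $X=\{0,1\}^2$ and $\mathcal P$ consists of all product distributions, there is an optimal representation whose types can be ordered so that $p_z(x_1=1)$ is strictly increasing and $p_z(x_2=1)$ is strictly monotone.*

Part (iii) concerns the manager in SS who neglects the correlation between education and experience. With binary traits, she can always arrange her types on a single ladder, although her models have two free parameters.

**Example 2.2** (Four Types for Three Outcomes). Let $N=3$, and let primitive probabilities be multiples of $0.1$. Four equally large groups have outcome distributions
$$(.2,.2,.6),\qquad(.2,.3,.5),\qquad(.3,.2,.5),\qquad(.3,.3,.4).$$
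An unconstrained analyst fits the sample perfectly by mixing the first and last of these. The four distributions form an empty set, so an analyst who classifies by group needs all four. ▲

### 3.2 Statistical Parity

Corollary 1(i) explains why the monopolist in SS, whose customers make a single binary choice, would need only two types even with a richer theory of demand. Observing each customer twice changes this.

**Example 1.2** (Repeat Purchases). A customer has two opportunities to buy, and $x\in\{0,1,2\}$ counts her purchases. The primitive models are the binomial distributions $\mathrm{Bin}(2,\theta)$ with $\theta\in[0,1]$. Without a constraint, three types suffice for every sample. ▲

**Proposition 2** (Parity Can Force Any Prior). *In Example 1.2, let $\nu$ be any finitely supported distribution of $\theta$ on $(0,1)$. There is a sample for which, under statistical parity, every optimal representation has estimated prior $\nu$.*

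The protected characteristic acts here as an instrument. It shifts purchases and is required to be independent of the type. Together these two facts identify a prior that the aggregate purchase data do not.

## 4 Approximate Complexity

We now measure the loss $V_k-V$ from using few types. Throughout this section, fix $N\ge3$ and $0<\beta\le 1/(12N)$.

**Definition 2.** *A problem is* regular *if $q_0(x)\ge\beta$ and $p(x)\ge\beta$ for every $x\in X$ and $p\in\mathcal P$. Let $L_k$ be the supremum of $V_k-V$ over all regular problems $(G,q_0,\mathcal P,\mathcal R)$ with a convex constraint. Let $L_k^{\rm proxy}$ and $L_k^{\rm parity}$ be the corresponding suprema for the two constraints of Section 2.2.*

The letters $a$ and $A$ denote positive constants that depend only on $N$ and $\beta$. Their values may change between occurrences.

### 4.1 Convex Constraints

**Proposition 3** (Loss under Convex Constraints). *For all $k\ge1$,*
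$$a\,k^{-2/(N-2)}\ \le\ L_k^{\rm proxy}\ \le\ L_k\ \le\ A\,k^{-2/(N-2)}.$$

By Proposition 1, the optimal models can be placed on the boundary of a convex set, which has dimension at most $N-2$. They can therefore be divided into $k$ cells of diameter $\gamma\le Ak^{-1/(N-2)}$. At an optimum, similar models fit similar subsamples, so pooling each cell costs at most $\gamma^2/2$.

### 4.2 Statistical Parity

**Proposition 4** (Loss under Parity). *For all $k\ge2$,*
$$a\,k^{-(N-1)/(N-2)}\ \le\ L_k^{\rm parity}\ \le\ A\,(\ln k)^{2(N-1)}\,k^{-(N-1)/(N-2)}.$$

The exponents in Propositions 3 and 4 agree at $N=3$ and differ for every larger $N$. With ten outcomes, for instance, accuracy $\varepsilon$ can require on the order of $\varepsilon^{-4}$ types under proxy classification. Under parity, $\varepsilon^{-8/9}$ types suffice, up to constant and logarithmic factors.

Parity allows an operation that proxy classification does not. The analyst can delete types, reweight the survivors, and then restore the sample by reassigning outcomes within each group.

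Little reassignment is needed. Every parity decomposition has the same weights and outcome marginals as a limit of additive random utility models, in which types supply tastes and groups supply prices. In such a model, the types that choose a given outcome form an orthant in the space of utility differences. Suitably weighted, $k$ types reproduce the masses of all these orthants with error close to $1/k$. The reassignment that corrects this error costs at most a constant times $\gamma$ per unit of mass. The loss is therefore about $\gamma/k$, compared with $\gamma^2$ for pooling.

Under either constraint of Section 2.2, the approximation is compatible with local robustness. The analyst can restrict $\mathcal P$ to the at most $k$ models that attain $V_k$. By Corollary 8 and Proposition 2 of SS, the optimum of the restricted problem has at most $k$ types and is locally robust for that problem.

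## 5 Literature

The closest work is SS, whose framework and two constraints we adopt. The unconstrained bound of $N$ types is due to Lindsay (1983). Proposition 1 replaces the bound $|\mathcal P|$ in Corollary 8 of SS with the best possible bound on the number of types needed that depends on $\mathcal P$ alone.

Related support bounds grow with the size of the constraint. Examples are Doval and Skreta (2024) for constrained information design and Anderes et al. (2016) for discrete Wasserstein barycenters. With product models, the value of the proxy problem is known in cryptography as intrinsic mutual information, for which Christandl et al. (2003) prove the bound $|G|$. Our upper bounds do not depend on $G$.

Empty polytopes come from discrete geometry and the theory of indivisibilities. The lattice bound behind Corollary 1(ii), including the midpoint argument, is due to Doignon (1973), Bell (1977), and Scarf (1977). Arun and Dillon (2024) bound Helly numbers of other grids. Proposition 1 turns such results into statements about latent types.

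Kartowsky and Tal (2017) show that reducing a channel with $N$ inputs to $k$ outputs loses $O(k^{-2/(N-1)})$ mutual information, matching a lower bound of Tal (2017). Proposition 3 follows the same approach of merging and packing. The dimension falls by one because our types are in convex position, as in the approximation of convex bodies by Dudley (1974).

Chzhen et al. (2020) and Strack and Yang (2024) relate independence from a protected characteristic to optimal transport. The proof of Proposition 4 borrows the log-linear form of three-way tables from Birch (1963) and the dyadic treatment of orthants from discrepancy theory (Beck, 1981; Aistleitner et al., 2018). We are not aware of an earlier counterpart to its rate.

## 6 Summary

Constraints on classification can make latent representations more complex. For convex separable constraints, the worst case is determined exactly by the empty sets of primitive models. In regular problems with at least four outcomes, the worst-case loss from using few types vanishes polynomially faster under statistical parity than under proxy classification.

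The rates concern the worst case over model families, and particular families may do better. We have not determined the logarithmic factor in Proposition 4.

## A Proofs

We write $\langle f,r\rangle$ for the sum of $f$ weighted by $r$. A function on $X$ is also treated as a function on $G\times X$.

### A.1 Proof of Proposition 1

**(i)** Take an optimal representation with $K$ types. For a $K\times K$ stochastic matrix $T$, define
$$q^T(g,x,j)=\sum_zT(j\mid z)\,w_zr_z(g,x),\qquad p^T(x,j)=\sum_zT(j\mid z)\,w_zp_z(x).$$
These distributions have the same marginal over $j$. Since $\mathcal R$ is convex, $q^T$ is a feasible decomposition once labels of zero weight are dropped.

Call $T$ *admissible* if each vector $p^T(\cdot,j)$ is a nonnegative multiple of a primitive model. By the data processing inequality,
$$\mathrm{KL}\big(q^T(x,j)\,\|\,p^T(x,j)\big)\le\sum_zw_z\mathrm{KL}(m_z\|p_z)=V.$$
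Thus every admissible $T$ yields an optimal representation.

The admissible matrices form a compact set that contains the identity. Choose one that minimizes $\sum_j\|p^T(\cdot,j)\|_2$, and denote its weights and models by $\hat w_j$ and $\hat p_j$.

Suppose that the models in use do not form an empty set. Then there are labels $j\in J$, with $|J|\ge2$ and distinct models, and positive weights $\lambda_j$ such that
$$p^*=\sum_{j\in J}\lambda_j\hat p_j\in\mathcal P.$$
Let $t=\min_{j\in J}\hat w_j/\lambda_j$, attained at $j_0$. Send the fraction $t\lambda_j/\hat w_j$ of each label $j\in J$ to $j_0$. Label $j_0$ now carries the vector $tp^*$, and all other labels keep their models. The composite matrix is therefore admissible.

The minimized quantity falls by $t\big(\sum_j\lambda_j\|\hat p_j\|_2-\|p^*\|_2\big)$. This is positive because distinct probability vectors are not proportional, a contradiction. Finally, merging labels that share a model is admissible and makes the models distinct.

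**(ii)** Let $G=\operatorname{supp}\nu$, so that each group is a model, and set $q_0(g,x)=\nu(g)g(x)$. The decomposition by groups is feasible and has zero cost. Hence every optimal representation satisfies
$$p_z=m_z=\sum_gr_z(g)\,g.$$
Since $G$ is empty in $\mathcal P$, each $r_z$ is concentrated on one group $g$, and then $p_z=g$. The types concentrated on $g$ have total weight $\nu(g)$. ■

### A.2 Proof of Corollary 1

**(i)** Of any three points on a line, one is a mixture of the other two.

**(ii)** Among more than $2^{N-1}$ grid models, two have vectors $np$ that agree modulo 2 in the first $N-1$ coordinates. They then agree modulo 2 in the last coordinate as well, so their midpoint is a grid model. Conversely, the $2^{N-1}$ models whose first $N-1$ probabilities lie in $\{0,1/n\}$ form an empty set.

**(iii)** Write $\theta_z=p_z(x_1=1)$ and $\phi_z=p_z(x_2=1)$. A mixture with weights $\lambda$ is a product distribution if and only if its covariance
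$$\sum_{z<z'}\lambda_z\lambda_{z'}(\theta_z-\theta_{z'})(\phi_z-\phi_{z'})$$
vanishes. For an empty set, this expression has no zero on the simplex of weights with its vertices removed. That domain is connected, so the sign is constant. Taking $\lambda$ supported on pairs gives the result. ■

### A.3 Proof of Proposition 2

Draw $\theta\sim\nu$ and two uniform variables $U_1,U_2$ on $[0,1]$, all independent. Set
$$x=\mathbf 1\{U_1\le\theta\}+\mathbf 1\{U_2\le\theta\}.$$
The support of $\nu$ cuts $[0,1]$ into finitely many intervals. Let $g$ record the intervals that contain $U_1$ and $U_2$, and let $q_0$ be the law of $(g,x)$. The decomposition by $\theta$ satisfies parity and has zero cost.

Take any optimal representation. Its cost is zero, so $m_z=p_z=\mathrm{Bin}(2,\theta_z)$ for some $\theta_z$. Extend the law of $(g,x,z)$ by drawing $(U_1,U_2)$ from its distribution given $g$, conditionally independently of $(x,z)$. Then $(U_1,U_2,x)$ has its original law, and parity makes $z$ independent of $(U_1,U_2)$.

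Let $\underline U$ and $\overline U$ be the smaller and larger of $U_1,U_2$. Their densities are $2(1-t)$ and $2t$. Define
$$\Psi=\underline U\,\mathbf 1\{x\ge1\}+(\overline U-1)\,\mathbf 1\{x=2\}.$$
Given $z$, the events $\{x\ge1\}$ and $\{x=2\}$ have the same probabilities as $\{\underline U\le\theta_z\}$ and $\{\overline U\le\theta_z\}$, respectively. Among events of a given probability, the integral of a continuously distributed variable is minimized by its lower tail, uniquely up to null sets. Therefore
$$\mathrm E[\Psi\mid z]\ \ge\ \int_0^{\theta_z}\big[t\cdot2(1-t)+(t-1)\cdot2t\big]\,dt=0,$$
and equality requires $\{x=2\}=\{\overline U\le\theta_z\}$ almost surely.

The same calculation for the decomposition by $\theta$ gives $\mathrm E\Psi=0$. Hence equality holds for every $z$. For almost every $t\in(0,1)$,
$$\sum_{z:\,\theta_z\ge t}w_z=\Pr(x=2\mid\overline U=t)=\nu([t,1]).$$
The estimated prior is thus $\nu$. ■

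### A.4 Two Lemmas

Both lemmas concern regular problems.

**Lemma 1.** *For every $k\ge1$, a set that is empty in $\mathcal P$ can be partitioned into at most $k$ cells so that $\|\ln p-\ln p'\|_\infty\le Ak^{-1/(N-2)}$ within each cell.*

*Proof.* Identify each model with its first $N-1$ coordinates. Every member of the set is a vertex of its convex hull and so has a nonzero outer normal. Classify the members by a coordinate $i$ at which this normal is largest in absolute value, and by the sign there. There are $2(N-1)$ classes.

For $p,p'$ in the same class, the two supporting inequalities give
$$|p(i)-p'(i)|\le\sum_{j\le N-1,\ j\ne i}|p(j)-p'(j)|.$$
Divide the range of each of the $N-2$ coordinates on the right into $n$ equal intervals. This produces $2(N-1)n^{N-2}$ cells. Within a cell, each of the $N$ probabilities varies by at most $2N/n$, and its logarithm by at most $2N/(n\beta)$.

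Take the largest $n$ that yields at most $k$ cells. If $k<2(N-1)$, use a single cell and the bound $\ln(1/\beta)$. ■

**Lemma 2.** *In an optimal representation, every $m_z$ has full support, and*
$$\|m_z-m_{z'}\|_1\le\|\ln p_z-\ln p_{z'}\|_\infty\quad\text{for all }z,z'.$$

*Proof.* Write
$$\ell_z=\ln(m_z/p_z).$$
Move mass $t$ of subsample $r_z$ to type $z'$, keeping all models fixed. This is feasible because $\mathcal R$ is convex. The right derivative of the objective at $t=0$ is $\langle\ell_{z'}-\ell_z,m_z\rangle$, and it must be nonnegative.

This derivative is $-\infty$ if $m_z$ charges an outcome that $m_{z'}$ does not. All supports therefore coincide, and they equal $X$ because $q_0(x)>0$.

Adding the inequalities for $(z,z')$ and $(z',z)$ gives
$$\langle\ln m_z-\ln m_{z'},\,m_z-m_{z'}\rangle\le\langle\ln p_z-\ln p_{z'},\,m_z-m_{z'}\rangle.$$
By Pinsker's inequality, the left side is at least $\|m_z-m_{z'}\|_1^2$. The right side is at most $\|\ln p_z-\ln p_{z'}\|_\infty\|m_z-m_{z'}\|_1$. ■

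### A.5 Proof of Proposition 3

**Upper bound.** Take the representation from Proposition 1(i). Partition its types as in Lemma 1, and let $\gamma$ be the bound in that lemma. Pooling each cell gives a feasible decomposition with at most $k$ types.

Within a cell, let $\lambda_z$ be the normalized weights and $\bar m=\sum_z\lambda_zm_z$. By convexity of the divergence and Lemma 2,
$$\begin{aligned}
c(\bar m)&\le\sum_{z'}\lambda_{z'}\mathrm{KL}(\bar m\|p_{z'})\le\sum_{z,z'}\lambda_z\lambda_{z'}\mathrm{KL}(m_z\|p_{z'})\\
&=\sum_z\lambda_z\mathrm{KL}(m_z\|p_z)+\tfrac12\sum_{z,z'}\lambda_z\lambda_{z'}\langle\ln p_z-\ln p_{z'},\,m_z-m_{z'}\rangle\\
&\le\sum_z\lambda_z\mathrm{KL}(m_z\|p_z)+\gamma^2/2 .
\end{aligned}$$
Averaging over cells gives $V_k-V\le\gamma^2/2$.

**Lower bound.** Let $\Sigma$ be the set of distributions at Euclidean distance $1/(2N)$ from the uniform distribution. It is a sphere of dimension $N-2$. Each $s\in\Sigma$ satisfies
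$$s(x)\ge\frac1{2N},\qquad \sum_xs(x)^2=\sigma:=\frac1N+\frac1{4N^2}.$$
Let $\mathcal P=\{s^2/\sigma:s\in\Sigma\}$. All primitive probabilities are at least $1/(4N+1)\ge\beta$.

With $\mathrm H$ denoting entropy,
$$\mathrm{KL}(m\,\|\,s^2/\sigma)=2\,\mathrm{KL}(m\|s)+\mathrm H(m)+\ln\sigma.$$
Thus $c(m)\ge\mathrm H(m)+\ln\sigma$, with equality on $\Sigma$.

Choose $G\subset\Sigma$ to consist of $2k$ points with pairwise distances at least $\delta=ak^{-1/(N-2)}$. Set $q_0(g,x)=g(x)/(2k)$. The problem is regular, and the decomposition by groups gives $V\le\mathrm H(x\mid g)+\ln\sigma$.

Consider a decomposition attaining $V_k$ under the proxy constraint. In it, $x$ and $z$ are independent given $g$, so
$$V_k-V\ \ge\ \mathrm H(x\mid z)-\mathrm H(x\mid g)=\mathrm E\,\mathrm{KL}(g\|m_z)\ \ge\ \tfrac12\,\mathrm E\|g-m_z\|_2^2.$$
Each $m_z$ is at distance less than $\delta/2$ from at most one point of $G$. At least half of the groups are therefore at distance at least $\delta/2$ from every $m_z$. Hence $V_k-V\ge\delta^2/16$. ■

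### A.6 Proof of Proposition 4: Upper Bound

Since $V_k-V\le\ln(1/\beta)$, it suffices to consider $k$ larger than a constant depending on $N$. Take the optimal representation from Proposition 1(i). By Lemma 1, partition its types into at most $k/2$ cells such that, within each cell,
$$\|\ln p_z-\ln p_{z'}\|_\infty\le\gamma,\qquad \gamma=Ak^{-1/(N-2)}.$$

**Step 1: Logit form.** We may assume that the array $r_z(x\mid g)$ is a limit of arrays
$$\frac{\exp\big(u_z(x)+v_g(x)\big)}{\sum_{x'}\exp\big(u_z(x')+v_g(x')\big)}. \tag{2}$$

To see this, note that feasibility and cost depend on the table $w_zr_z(g,x)$ only through its three two-way margins. Add $1/n$ to every entry, and maximize entropy over nonnegative tables with the resulting margins. The maximizer is strictly positive, because a strictly positive table is feasible and entropy has infinite slope at zero.

By the Lagrange conditions, the logarithm of the maximizer is a sum of functions of $(g,z)$, $(x,z)$, and $(g,x)$. Its conditionals therefore have the form (2). A subsequential limit as $n\to\infty$ has the original margins. The conditionals converge as well, since $\mu(g)w_z>0$. We replace the original table with this limit.

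Expression (2) is the probability that $x$ maximizes $u_z+v_g+\xi$, where $\xi$ has independent standard Gumbel coordinates. Draw $g\sim\mu$ and $\xi$, and let $x$ and $x'$ be the choices of types $z$ and $z'$. Rank the outcomes from $1$ to $N$ in increasing order of $u_{z'}-u_z$. Almost surely, either $x'=x$ or $x'$ has the higher rank. Hence $\Pr(x\ne x')$ is at most the difference in expected ranks. That difference is at most $N/2$ times the $\ell_1$ distance between the laws of $x$ and $x'$. Passing to the limit,
$$\|r_z-r_{z'}\|_1\le N\|m_z-m_{z'}\|_1. \tag{3}$$

**Step 2: Sparse weights.** We claim that there are weights $w'\ge0$ with at most $k$ positive entries and the same cell totals as $w$, such that
$$e:=q_0-\sum_zw'_zr_z\quad\text{satisfies}\quad\|e\|_1\le A(\ln k)^{2(N-1)}/k. \tag{4}$$

We have $e=\sum_z(w_z-w'_z)r_z$, and the permitted vectors $w'$ form a compact set. It therefore suffices to bound this sum for arrays of the exact form (2). By the Gumbel representation, it suffices in turn to bound $|w(O)-w'(O)|$ uniformly over sets
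$$O=\{z:\ u_z(x)-u_z(x')>t_{x'}\text{ for all }x'\ne x\},$$
where $x\in X$ and the thresholds $t_{x'}$ are arbitrary.

For each ordered pair $(x,x')$ of distinct outcomes, list the types in decreasing order of $u_z(x)-u_z(x')$. For $j=1,\dots,k$, mark the type at which the cumulative weight first reaches $j/k$. Each marked type forms a *block*, and so does each maximal run of unmarked types. There are at most $2k$ blocks, and every unmarked block has weight below $1/k$.

Choose the integer $b$ with $2k<2^b\le4k$, and pad each list to $2^b$ blocks with blocks containing no types. For $0\le i<b$, cut the list into consecutive *intervals* of $2^i$ blocks. A *box* for $x$ is an intersection of $N-1$ intervals, one from each list $(x,x')$. Once $x$ and the interval lengths are fixed, the boxes partition the types. Together with the partitions into blocks, this gives
$$M=Nb^{N-1}+N(N-1)$$
partitions.

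Set $\eta=4M/k$, which is at most one for large $k$. In each partition, let every member of weight at least $\eta$ form its own *bin*. Pool the other members into bins of weight at most $2\eta$, all but one of which have weight at least $\eta$. In total there are at most $M(1/\eta+1)\le k/2$ bins.

Preserving the weight of every bin and every cell imposes at most $k$ linear equations. They have the nonnegative solution $w$, so they have a nonnegative solution $w'$ with at most $k$ positive entries. Each member of each partition that weighs at least $\eta$ under $w$ keeps its weight. Every other member weighs at most $2\eta$ under both $w$ and $w'$.

The set $O$ is an intersection of $N-1$ initial segments of lists. Each segment is a disjoint union of at most $b$ intervals and part of at most one unmarked block. Thus $O$ is a disjoint union of at most $b^{N-1}$ boxes and a remainder contained in $N-1$ unmarked blocks. Since $1/k\le\eta$,
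$$|w(O)-w'(O)|\le2\eta\,(b^{N-1}+N-1).$$
This proves (4).

**Step 3: Prices.** Hold the models $p_z$ fixed. Treat the vectors $w_zr_z$ as variables in the polyhedral cone generated by $\mathcal R$, constrained to sum to $q_0$. By Lemma 2, the objective is differentiable at the optimum, with gradient $\ell_z=\ln(m_z/p_z)$ in the $z$th variable.

The optimum also solves the linearized problem. Linear programming duality then gives a function $\psi(g,x)$ such that, for each $z$,
$$\langle\ell_z-\psi,r\rangle\ge0\quad\text{for all }r\in\mathcal R,\qquad\text{with equality at }r=r_z.$$
Define the *regret*
$$\rho_z(g,x)=\ell_z(x)-\psi(g,x)-\min_{x'}\big[\ell_z(x')-\psi(g,x')\big]\ \ge 0.$$
Under parity, the minimization over $\mathcal R$ separates across groups. Hence $\rho_z$ vanishes on the support of $r_z$, and $\langle\ell_z-\psi,r\rangle=\langle\rho_z,r\rangle$ for every $r\in\mathcal R$.

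It follows that $V=\langle\psi,q_0\rangle$. Also, $\mathrm{KL}(m\|p_z)=\mathrm{KL}(m\|m_z)+\langle\ell_z,m\rangle$ for every $m$. Thus any feasible decomposition $(w'_z,r'_z)$ on a subset of the types satisfies
$$\sum_zw'_z\mathrm{KL}(m'_z\|p_z)-V=\sum_zw'_z\Big[\mathrm{KL}(m'_z\|m_z)+\langle\rho_z,r'_z\rangle\Big]. \tag{5}$$

We next show that
$$\|\ell_z-\ell_{z'}\|_\infty\le\|\ln p_z-\ln p_{z'}\|_\infty. \tag{6}$$
Let $Y\subseteq X$ be the set of maximizers of $\ell_z-\ell_{z'}$. Suppose $r_z(g,x)>0$ for some $x\in Y$. Then $x$ minimizes $\ell_z-\psi(g,\cdot)$, so no outcome outside $Y$ minimizes $\ell_{z'}-\psi(g,\cdot)$. Hence $r_{z'}(g,Y)=\mu(g)$.

Summing over groups gives $m_z(Y)\le m_{z'}(Y)$. Some $x\in Y$ therefore has $m_z(x)\le m_{z'}(x)$, and so
$$\max(\ell_z-\ell_{z'})\le\ln p_{z'}(x)-\ln p_z(x).$$
Exchanging $z$ and $z'$ proves (6).

By (6) and regularity, $m_z(x)\ge\beta^2m_{z'}(x)$ for all $z,z'$. Averaging over $z'$ gives
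$$m_z(x)\ge\beta^3. \tag{7}$$

**Step 4: Restoring the sample.** Let $\bar r_z$ be the $w$-weighted average of the subsamples in the cell of $z$. Since $w'$ preserves cell totals, $\sum_zw'_z\bar r_z=q_0$. By (3) and Lemma 2,
$$\|\bar r_z-r_z\|_1\le N\gamma.$$
By (6), the regrets of two types in the same cell differ by at most $2\gamma$. Hence $\rho_z\le2\gamma$ on the support of $\bar r_z$.

Replacing every $r_z$ with $\bar r_z$ would restore the sample, but we need only part of this change. Fix $g$ and consider, for types with $w'_z>0$, the matrix
$$D_g(z,x)=w'_z\big[\bar r_z(g,x)-r_z(g,x)\big].$$
Its rows sum to zero and its column sums are $e(g,x)$. Read a positive entry as a flow from $z$ to $x$, and a negative entry as a flow from $x$ to $z$.

Every flow is a sum of flows along directed cycles and along simple directed paths from nodes with net outflow to nodes with net inflow. Here the paths carry total mass $\|e(g,\cdot)\|_1/2$, and each has at most $2(N-1)$ arcs. Discard the cycles and call the remaining matrix $D'_g$. It has the same row and column sums as $D_g$. Each of its entries lies between zero and the corresponding entry of $D_g$, and
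$$\sum_{z,x}|D'_g(z,x)|\le N\|e(g,\cdot)\|_1.$$

Set $r'_z(g,x)=r_z(g,x)+D'_g(z,x)/w'_z$. Each entry of $r'_z$ lies between the corresponding entries of $r_z$ and $\bar r_z$, so it is nonnegative. The row sums give $r'_z\in\mathcal R$, and the column sums give $\sum_zw'_zr'_z=q_0$. We have obtained a feasible decomposition with at most $k$ types.

Let $\delta_z=\|r'_z-r_z\|_1$. Then
$$\delta_z\le N\gamma,\qquad\sum_zw'_z\delta_z\le N\|e\|_1,\qquad\langle\rho_z,r'_z\rangle\le2\gamma\delta_z.$$
Bounding the divergence by the chi-squared distance and using (7),
$$\mathrm{KL}(m'_z\|m_z)\le\delta_z^2/\beta^3\le N\gamma\,\delta_z/\beta^3.$$
Substitution into (5) yields
$$V_k-V\le N(2+N\beta^{-3})\,\gamma\,\|e\|_1.$$
The upper bound follows from (4). ■

### A.7 Proof of Proposition 4: Lower Bound

**The sample.** Let $d=N-2$, $X=\{0,1,\dots,d,*\}$, and $n=\lceil(2k)^{1/d}\rceil$. The types are $z\in\{1,\dots,n\}^d$, with uniform weights $w$. Type $z$ has tastes $u_z(i)=z_i/n$ for $i=1,\dots,d$, and $u_z(0)=u_z(*)=0$.

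Each group has a menu and prices $\pi(g,\cdot)$:

- There is a *free* group for each $g\in\{0,\dots,n\}^d$, with share $1/(4(n+1)^d)$. Its menu is $\{0,\dots,d\}$, with $\pi(g,0)=0$ and $\pi(g,i)=(g_i+\frac12)/n$.
- For each outcome there is a *captive* group, whose menu contains only that outcome, at price zero. The group captive to $*$ has share $1/2$. Each of the others has share $1/(4(d+1))$.

In subsample $r_z$, every group has its population share and chooses a maximizer of $u_z-\pi(g,\cdot)$ from its menu. Let $q_0=\sum_zw_zr_z$. The decomposition $(w_z,r_z)_z$ satisfies parity. We have $m_z(*)=1/2$, and $m_z(x)\ge1/(4(d+1))$ for all other $x$.

**The primitive models.** Define
$$W_z=\langle u_z-\pi,r_z\rangle\in[0,\tfrac12],\qquad B_z=2\sum_{x\ne*}m_z(x)\exp u_z(x)\in[1,\exp(1)].$$
Let $s_z\in(0,\frac12]$ solve
$$4s_z(1-s_z)=B_z\exp(-1-2W_z).$$
A solution exists because the right side lies in $[\exp(-2),1]$. Let $\mathcal P$ consist of the distributions
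$$p_z(*)=s_z,\qquad p_z(x)=\frac{2(1-s_z)\,m_z(x)\exp u_z(x)}{B_z}\quad\text{for }x\ne*.$$
We have $s_z\ge\exp(-2)/4>1/36$, and $p_z(x)\ge m_z(x)/3$ for $x\neq *$. The problem is therefore regular.

**The loss.** In any parity decomposition of $q_0$, every subsample $r$ has group shares $\mu$ and respects the menus. In particular, it gives mass $1/2$ to $*$. With $\ell_z=\ln(m_z/p_z)$, the choice of $s_z$ implies
$$\langle\ell_z,r\rangle=\tfrac12\ln\frac{B_z}{4s_z(1-s_z)}-\langle u_z,r\rangle=\tfrac12-\langle\pi,r\rangle+\langle\rho_z,r\rangle.$$
Here $\rho_z(g,x)\ge0$ is the shortfall of $u_z(x)-\pi(g,x)$ from its maximum over the menu of $g$. Applying this identity to $r_z$ gives $V\le\frac12-\langle\pi,q_0\rangle$.

Take a decomposition that attains $V_k$. Pooling subsamples fitted by the same model does not raise the cost. We may thus write it as $(w'_z,r'_z)$, with $r'_z$ fitted by $p_z$ and at most $k$ positive weights. Since $\mathrm{KL}(m'_z\|p_z)\ge\langle\ell_z,r'_z\rangle$,
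$$V_k-V\ge\sum_zw'_z\langle\rho_z,r'_z\rangle. \tag{8}$$

Consider a free group $g$. If $z\le g$ coordinatewise, every outcome on the menu other than $0$ has shortfall at least $1/(2n)$. Otherwise, outcome $0$ has shortfall at least $1/(2n)$. Hence
$$\langle\rho_z,r'_z\rangle\ge\frac1{2n}\sum_{g\text{ free}}\mu(g)\,\big|r'_z(0\mid g)-\mathbf 1\{z\le g\}\big|.$$

Let $F(g)=\sum_{z\le g}w_z$ and $F'(g)=\sum_{z\le g}w'_z$. Parity gives $\sum_zw'_zr'_z(0\mid g)=q_0(0\mid g)=F(g)$. By (8) and the triangle inequality,
$$V_k-V\ge\frac1{8n(n+1)^d}\sum_{g\text{ free}}|F(g)-F'(g)|.$$

By inclusion and exclusion, $w_z-w'_z$ is a signed sum of the values of $F-F'$ at the $2^d$ points $z-\epsilon$, where $\epsilon\in\{0,1\}^d$. Each free group occurs in at most $2^d$ of these sums, so
$$\sum_{g\text{ free}}|F(g)-F'(g)|\ge2^{-d}\|w-w'\|_1.$$
Since $n^d\ge2k$, the weights $w'$ vanish on at least half of the types, and $\|w-w'\|_1\ge1$. Therefore
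$$V_k-V\ \ge\ \frac1{2^{d+3}\,n(n+1)^d}\ \ge\ a\,k^{-(N-1)/(N-2)}.\qquad■$$

## References

Aistleitner, C., D. Bilyk, and A. Nikolov (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods*. Springer.

Anderes, E., S. Borgwardt, and J. Miller (2016). Discrete Wasserstein barycenters: Optimal transport for discrete data. *Mathematical Methods of Operations Research 84*, 389–409.

Arun, S. and T. Dillon (2024). Improved Helly numbers of product sets. arXiv:2409.07262.

Beck, J. (1981). Balanced two-colorings of finite sets in the square I. *Combinatorica 1*, 327–335.

Bell, D. E. (1977). A theorem concerning the integer lattice. *Studies in Applied Mathematics 56*, 187–188.

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society, Series B 25*, 220–233.

Christandl, M., R. Renner, and S. Wolf (2003). A property of the intrinsic mutual information. In *Proceedings of the IEEE International Symposium on Information Theory*.

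Chzhen, E., C. Denis, M. Hebiri, L. Oneto, and M. Pontil (2020). Fair regression with Wasserstein barycenters. In *Advances in Neural Information Processing Systems 33*.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry 3*, 71–85.

Doval, L. and V. Skreta (2024). Constrained information design. *Mathematics of Operations Research 49*, 78–106.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory 10*, 227–236.

Hoffman, A. J. (1979). Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences 319*, 284–288.

Kartowsky, A. and I. Tal (2017). Greedy-merge degrading has optimal power-law. arXiv:1701.02119.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics 11*, 86–94.

Samuelson, L. and J. Steiner (2025). Robust latent data representations. Working Paper 460, Department of Economics, University of Zurich.

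Scarf, H. E. (1977). An observation on the structure of production sets with indivisibilities. *Proceedings of the National Academy of Sciences 74*, 3637–3641.

Strack, P. and K. H. Yang (2024). Privacy-preserving signals. *Econometrica 92*, 1907–1938.

Tal, I. (2017). On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Transactions on Information Theory 63*, 1501–1509.
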